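# Any Tail Condition for Vintage Factor Analysis Forces the Varimax Criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** Psychometrics has produced dozens of criteria for rotating factors, yet one of them, Varimax, dominates practice. Rohe and Zeng showed that Varimax recovers independent factors whenever they are leptokurtic, and that very sparse factors are leptokurtic. We ask the converse question. Which other criteria, paired with which other meanings of "heavier tailed than the Gaussian," would support the same theory? For three or more factors and criteria that average a function over the rows, there are none. For smooth criteria of other forms, the same conclusion holds for the influence function. Kaiser's normalization, the default in `R`, loses the guarantee and misses the true rotation in almost every Overlapping Stochastic Blockmodel. We also determine how many zeros a rotation needs. Varimax needs a fraction above $0.7886\ldots$. Some row average has a nondegenerate local maximum at the truth exactly when the fraction is above $0.5927\ldots$. At that threshold the Gaussian becomes a mixture of standardized sparse distributions.

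---

Thurstone (1947) proposed choosing the axes of a factor analysis so that the factors contain many zeros. Many criteria have since been designed to automate this advice; see Browne (2001). The most widely used is Varimax (Kaiser, 1958), which on whitened data maximizes the sum of the fourth powers of the rotated entries. Nothing in Thurstone's advice singles out the fourth power.

Rohe and Zeng (2020) gave Varimax a statistical meaning. In their semi-parametric factor model, the rows of the principal components converge to rotated copies of a vector $Z=(Z_1,\dots,Z_k)$ whose entries are independent, with mean zero and variance one. Write $\kappa_l=\mathbb EZ_l^4$. For every orthogonal matrix $R$,
$$
\mathbb E\sum_{j}(ZR)_j^4=3k+\sum_{l,j}(\kappa_l-3)R_{lj}^4. \tag{1}
$$
If every factor is leptokurtic ($\kappa_l>3$), the maximizers are exactly the signed permutations. Their theory therefore pairs a criterion with an assumption about tails. One might expect many such pairs, one for each way of measuring a tail. This paper asks what the other pairs are.

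Let $\mathcal S$ be the set of laws on $\mathbb R$ with mean zero, variance one, and a moment generating function near zero. Convergence of laws always means convergence in distribution together with all moments.

**Definition 1.** A **criterion** is a real function $C(X)$ of the law of a random row vector $X\in\mathbb R^k$ with finite moments. It is unchanged by signed permutations of the coordinates, and by multiplying $X$ by an independent fair sign. It is **additive** if $C(X)=\mathbb E\Phi(X)$ for a continuous $\Phi:\mathbb R^k\to\mathbb R$ of polynomial growth. It **identifies** a class $\mathcal C\subset\mathcal S$ if $C(ZR)<C(Z)$ whenever $Z$ has independent entries with laws in $\mathcal C$ and $R$ is orthogonal but not a signed permutation.

**Definition 2.** A class $\mathcal C\subset\mathcal S$ is a **tail condition** if

1. whether a law in $\mathcal S$ belongs to $\mathcal C$ depends only on the distribution of the absolute value, and
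2. the standard Gaussian is a limit of laws in $\mathcal C$.

Leptokurtosis is a tail condition. So is $\mathbb E|Z_1|<\sqrt{2/\pi}$. So is the much narrower requirement that $|Z_1|$ be a nondegenerate scale mixture of half-normal laws.

Theorem 4.1 and Corollary 4.1 show that, for $k\ge3$, an additive criterion that identifies *any* tail condition is Varimax or its negative, up to terms that do not affect the rotation. The tail condition must then imply $\kappa>3$ or $\kappa<3$, respectively. The function $\Phi$ need not be smooth and may couple the coordinates arbitrarily.

The closest earlier work is in Independent Components Analysis (ICA), where fourth cumulants are classical contrasts (Comon, 1994; Moreau and Macchi, 1996). Amari et al. (1997) and Mathis and Douglas (2002) showed that a fixed coordinatewise nonlinearity cannot be locally stable for all sources. Wei (2014) exhibited spurious solutions for two popular nonlinearities and contrasted them with kurtosis. The "one-bit-matching" conjecture holds that any working density with the right sign of kurtosis separates the sources. Liu et al. (2004) proved it after truncating the objective at fourth order.

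In factor analysis, Jennrich (2004), Liu et al. (2023), and Bing et al. (2023) give sufficient conditions for particular criteria. Cui et al. (2026) show that smooth criteria, Varimax included, are biased on certain fixed sparse matrices. To our knowledge, the criteria that succeed globally have not been classified before.

Section 1 describes the criteria that are covered. Section 2 replaces tail conditions by sparsity and finds two sharp thresholds. Section 3 gives intuition for the main theorem, which is stated in Section 4. Section 5 applies it to criteria in common use. The proofs are in the appendices.

**Key Notation:** $\mathscr O(k)$ is the orthogonal group and $\mathcal P(k)$ is the subgroup of signed permutations. The standard Gaussian laws on $\mathbb R$ and $\mathbb R^k$ are $\gamma$ and $\gamma_k$, and $G\sim\gamma_k$. The measure with density $1+f$ relative to $\gamma$ is $(1+f)\gamma$. The inner product of $L^2(\gamma)$ is $\langle\cdot,\cdot\rangle$. A function is *radial* if it depends only on $\|x\|$. "The truth is a maximizer" means that $C(ZR)\le C(Z)$ for all $R\in\mathscr O(k)$.

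## 1 Rotation criteria

Some classical criteria are not additive. The next assumption includes them.

**Assumption 1.** The criterion $C$ is continuous at every law with a density. There is an *influence function* $\Phi\in L^2(\gamma_k)$ such that, for bounded $f$ with $\int f\,d\gamma_k=0$,
$$
C\big((1+f)\gamma_k\big)=C(\gamma_k)+\int\Phi f\,d\gamma_k+o(\|f\|_\infty).
$$

An additive criterion satisfies Assumption 1 with its own $\Phi$. In general $\Phi$ is unique up to a constant, so it inherits invariance under $\mathcal P(k)$.

**Definition 3.** $\Phi$ is of **Varimax type** if $\Phi(x)=\beta\sum_jx_j^4+\Psi(\|x\|)$ almost everywhere, for some $\beta\in\mathbb R$ and some function $\Psi$.

Rotations preserve the length of each row. So an additive criterion of Varimax type with $\beta>0$ returns the Varimax rotation on every whitened data set.

| Criterion | $\Phi(x)$ | Varimax type |
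|---|---|---|
| Varimax, quartimax | $\sum_j x_j^4$ | yes |
| $L^p$ loss, $0<p<2$ | $-\sum_j\lvert x_j\rvert^p$ | no |
| Geomin | $-\prod_j(x_j^2+\epsilon)^{1/k}$ | no |
| ICA with $\tanh$ | $-\sum_j\log\cosh x_j$ | no |
| Varimax with Kaiser's normalization | $\sum_jx_j^4/\lVert x\rVert^4$ | no |

*Table 1. The last four functions are not radial and are $o(\|x\|^4)$, so they are not of Varimax type. The last row is derived in Section 5.2.*

The results below concern population criteria. The next proposition transfers a population failure to the data.

**Proposition 1.1.** *Let $Z^{(1)},Z^{(2)},\dots$ be independent copies of $Z$. Suppose the rows $X^{(1)},\dots,X^{(n)}$ satisfy*
$$
\max_{i\le n}\|X^{(i)}O_n-Z^{(i)}\|\to0\quad\text{in probability, for some random }O_n\in\mathscr O(k). \tag{2}
$$
*Let $\widehat R$ maximize $C$ at the empirical law of the $X^{(i)}R$. Suppose $C$ is continuous at the law of every $ZR$ and the truth is not a maximizer. Then, for some $\eta>0$, with probability tending to one,*
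$$
\min_{P\in\mathcal P(k)}\frac1n\sum_i\|X^{(i)}\widehat R-Z^{(i)}P\|^2>\eta .
$$

Condition (2) is the row-wise convergence that Rohe and Zeng (2020, Theorem 4.1) establish for the scaled principal components.

## 2 Sparsity, kurtosis, and mixtures

> Varimax needs about 79% zeros. A criterion built for the purpose is locally correct with about 59%, and no additive criterion can manage with fewer.

Let $\mathcal S_q$ be the set of laws in $\mathcal S$ with an atom of mass at least $q$. These are the standardized versions of variables that vanish with probability at least $q$. Centering moves the atom, so the criterion does not know its location. Rohe and Zeng (2020, Theorem 2.1) proved that $q>5/6$ implies leptokurtosis.

Call an additive criterion *smooth* if $\Phi$ is $C^2$ with derivatives of polynomial growth. Call it **stable** at $Z$ if, for every skew-symmetric $K\neq0$, the function $t\mapsto C(Ze^{tK})$ has zero first derivative and negative second derivative at $t=0$. It is stable on a class if it is stable whenever $Z$ has independent entries with laws in that class.

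Let $c_*\approx0.8288$ be the unique positive solution of $\mathbb P(|G_1|\le c)=1/(1+c^2)$. Define
$$
q_V=\frac12+\frac1{\sqrt{12}}=0.7886\ldots,\qquad q_*=\frac1{1+c_*^2}=0.5927\ldots.
$$

**Theorem 2.1.** *Let $k\ge2$ and $0<q<1$.*

1. *Varimax identifies $\mathcal S_q$ if and only if $q>q_V$.*
2. *There are $q_0<q_V$ and a smooth even function $\phi$, neither depending on $k$, such that $\sum_j\phi(x_j)$ identifies $\mathcal S_{q_0}$.*
3. *If $q\le q_*$, no additive criterion identifies $\mathcal S_q$.*
4. *Some smooth additive criterion is stable on $\mathcal S_q$ if and only if $q>q_*$.*

Rohe and Zeng met the constant $q_V$ for Bernoulli factors. Part 1 says that these are the worst case. The criterion constructed for Part 4 is a sum over coordinates of a function that decreases logarithmically. The obstruction at $q_*$ is the following fact.

**Proposition 2.1.** *The standard Gaussian law is a mixture of laws in $\mathcal S_{q_*}$.*

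An additive criterion is linear in the law of each factor. If it preferred the true axes for all these sparse laws, it would prefer them for the Gaussian, which is rotationally invariant.

**Remark 2.1.** Theorem 2.1 concerns centered factors. If the location of zero is known, a loss with a cusp there can exploit it, as in Cui et al. (2026).

## 3 Intuition from factors that are nearly Gaussian

> Every identifying assumption for an additive criterion lies in a half-space whose boundary contains the Gaussian. Skewed Gaussians test whether a criterion can reach that boundary.

A **diagnostic** is a continuous function $h$ of polynomial growth, with $\mathbb Eh(G_1)=0$, that is not a polynomial of degree at most two. The inequality $\mathbb Eh(Z_1)>0$ generalizes leptokurtosis, which is the case $h(x)=x^4-3$.

**Proposition 3.1.** *Let $k\ge2$. If an additive criterion identifies a nonempty class $\mathcal C$, then some diagnostic satisfies $\int h\,d\nu\ge0$ for all $\nu\in\mathcal C$.*

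Thus half-spaces are the weakest assumptions that one could hope for. Varimax attains one of them, and it does not share that half-space with any other additive criterion.

**Proposition 3.2.** *Let $k\ge2$. An additive criterion that identifies the symmetric leptokurtic laws is of Varimax type with $\beta>0$.*

By (1), it follows that no additive criterion identifies the leptokurtic laws together with even one more law.

Proposition 3.2 perturbs a single factor, and it leaves open whether other criteria have half-spaces of their own. To rule this out, we perturb several factors in a way that no tail condition can detect. A **skewed Gaussian** is a law $(1+f)\gamma$ in which $f$ is odd and continuous, $\|f\|_\infty<1$, and $\int xf\,d\gamma=0$. This is the construction of Azzalini (1985), with the mean held at zero. The absolute value is exactly half-normal.

Let $Z$ have independent skewed Gaussian entries, and let $D$ be a diagonal matrix of independent fair signs. Then $ZD\sim\gamma_k$. For an additive criterion and any rotation $R$,
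$$
2^{-k}\sum_D C(ZDR)=C(G)=C(Z).
$$
So either all rotations tie, or some rotation beats the truth. For Varimax they tie, by (1). The proof of the main theorem shows that only Varimax always produces a tie.

## 4 The main theorem

> Theorem 4.1 makes no assumption on the form of the criterion beyond Assumption 1. Its counterexamples have identically distributed factors and survive small perturbations.

**Theorem 4.1.** *Let $k\ge3$. Suppose $C$ satisfies Assumption 1 and its influence function is not of Varimax type. Then there are a skewed Gaussian $\nu$, a neighborhood $\mathcal N$ of $\nu$ in $\mathcal S$, and $R_-,R_+\in\mathscr O(k)$ such that*
$$
C(ZR_-)<C(Z)<C(ZR_+)
$$
*whenever $Z_1,\dots,Z_k$ are independent with a common law in $\mathcal N$.*

**Corollary 4.1.** *Let $k\ge3$, let $C$ satisfy Assumption 1, and consider independent factors with a common law. Each of the following implies that the influence function is of Varimax type.*

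- *(a) The truth is a maximizer for every law in some tail condition.*
- *(b) For some diagnostic $h$, the truth is a maximizer for every law in $\mathcal S$ with $\mathbb Eh(Z_1)>0$.*
- *(c) For a dense set of laws in $\mathcal S$, the truth is either a maximizer or a minimizer.*

*If (b) holds and $\beta\ne0$, then $\mathbb Eh(Z_1)=a(\kappa-3)$ on $\mathcal S$ for a constant $a$ with $a\beta>0$. If an additive criterion identifies a tail condition, then every law in that condition satisfies $\beta(\kappa-3)>0$.*

By (b), $\{\kappa>3\}$ and $\{\kappa<3\}$ are the only half-spaces $\{\mathbb Eh>0\}$ that an additive criterion can identify. By (c), the other criteria fail even if an oracle says whether to maximize or minimize them.

**Remark 4.1.** [The hypotheses are needed]

- *Three factors.* In polar coordinates, $x_1^6+x_2^6=r^6(5+3\cos4\theta)/8$. So for $k=2$ this criterion is a sinusoid in the angle of rotation. The truth is stationary by Lemma C.2, and hence is always a maximizer or a minimizer.
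- *Unrestricted signs.* For symmetric Gaussian scale mixtures, the truth maximizes $-\sum_j\mathbb E|X_j|$, by concavity of the square root.
- *Proximity to the Gaussian.* The criterion in Part 2 of Theorem 2.1 identifies some laws with $\kappa<3$ and others with $\kappa>3$.

**Remark 4.2.** [Criteria with no first-order term] The case $\beta=0$ includes non-additive criteria whose influence function vanishes at the Gaussian. Comon's (1994) sum of squared fourth cumulants is an example. Theorem 4.1 does not restrict these criteria.

## 5 Familiar criteria as special cases

> Among coordinatewise criteria, only the quartic turns a local check into a global guarantee. Kaiser's normalization fails even the local check.

### 5.1 Component losses and Independent Components Analysis

Jennrich's component losses, ICA nonlinearities, and likelihoods with a symmetric working density all take the form $\sum_j\phi(x_j)$. They are usually justified by stability at the truth (Hyvärinen, 1999).

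**Corollary 5.1.** *Let $k\ge3$. Let $\phi$ be even, continuous, and of polynomial growth, but not a polynomial of degree at most four. There are independent, identically distributed leptokurtic factors for which the truth does not maximize $\sum_j\mathbb E\phi(X_j)$. If the criterion is smooth, there are also independent, identically distributed factors for which it is stable but the truth is not a maximizer.*

In particular, for global maximizers and without truncation, one-bit matching fails for every such working log-density that is meant to handle leptokurtic sources.

### 5.2 Kaiser's normalization and the Overlapping Stochastic Blockmodel

Kaiser recommended scaling each row to unit length before rotating. Rohe and Zeng omit this step, but `R` performs it by default. The resulting criterion is
$$
C_{\rm K}(X)=\sum_j\operatorname{Var}\frac{X_j^2}{\|X\|^2}
=\mathbb E\frac{\sum_jX_j^4}{\|X\|^4}-\frac1k-\sum_j\Big(\mathbb E\frac{X_j^2}{\|X\|^2}-\frac1k\Big)^2 ,
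$$
when $X$ has no atom at the origin. It is continuous at such laws. At $(1+f)\gamma_k$ the last sum is $O(\|f\|_\infty^2)$, which gives the influence function in Table 1. So $C_{\rm K}$ identifies no tail condition when $k\ge3$.

The failure is not confined to nearly Gaussian factors. In the Overlapping Stochastic Blockmodel, the factors are independent Bernoulli$(p_j)$ variables.

**Proposition 5.1.** *Let $k\ge3$ and let $Z_j$ be independent standardized Bernoulli$(p_j)$ variables. For Lebesgue almost every $p\in(0,1)^k$, the identity is not a stationary point of $R\mapsto C_{\rm K}(ZR)$.*

By Proposition 1.1, normalized Varimax is then inconsistent under (2), however sparse the memberships are. Without the normalization, Varimax identifies these factors once every $p_j<1-q_V$.

## 6 Discussion

The pairing of Varimax with leptokurtosis could have been one example among many. For additive criteria and tail conditions it is the only one, apart from its mirror image. Every other additive criterion can be misled by skewness that no measure of tail weight detects. This is a statement about guarantees. For a particular distribution, another criterion may be consistent and more efficient.

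Sparsity keeps the factors away from the Gaussian, and there Varimax can be improved. Theorem 2.1 gives the exact threshold for Varimax and the exact threshold for stability. It does not give the exact threshold for global identification by the best additive criterion. It shows only that this threshold is at least $q_*$ and is strictly below $q_V$, uniformly in $k$.

## A Hermite expansions and the proofs for Section 3

Define the Hermite polynomials by $e^{sx-s^2/2}=\sum_dH_d(x)s^d/d!$. Let $\mathcal B$ be the space of bounded continuous functions orthogonal to $1,x,x^2$ in $L^2(\gamma)$. If $f\in\mathcal B$ and $\varepsilon$ is small, then $(1+\varepsilon f)\gamma\in\mathcal S$.

**Lemma A.1.** *$\mathcal B$ is dense in the closed span of $H_3,H_4,\dots$. The same holds for the odd parts and for the even parts of these spaces.*

*Proof.* Bounded continuous functions are dense in $L^2(\gamma)$. So three of them form a dual system to $1,x,x^2$. Subtracting small multiples of these three from an approximation puts it in $\mathcal B$. Taking odd or even parts preserves $\mathcal B$. ∎

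For a $\mathcal P(k)$-invariant $\Phi\in L^2(\gamma_k)$, define
$$
F(x)=\mathbb E\big[\Phi(G)e^{G\cdot x-\|x\|^2/2}\big]=\sum_{d\ge0}F_d(x),
$$
where $F_d$ is a homogeneous polynomial of degree $d$. Up to factorials, the coefficients of $F$ are the Hermite coefficients of $\Phi$. So $F$ determines $\Phi$ almost everywhere. Rotating $\Phi$ rotates $F$.

For orthonormal $u,v\in\mathbb R^k$, put
$$
M_{u,v}(f,g)=\mathbb E[\Phi(G)f(G\cdot u)g(G\cdot v)].
$$
By Cauchy–Schwarz, this is a bounded bilinear form on $L^2(\gamma)$. Expanding the exponential gives
$$
F_d(su+tv)=\sum_{i+j=d}M_{u,v}(H_i,H_j)\frac{s^it^j}{i!\,j!}. \tag{3}
$$

**Lemma A.2.** *$\Phi$ is radial almost everywhere if and only if every $F_d$ is constant on the unit sphere. It is of Varimax type if and only if this holds for every even $d\ge6$.*

*Proof.* If $F$ is radial, then $\Phi$ agrees almost everywhere with each of its rotations, and hence with their average. The converse is clear.

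Invariance under $\mathcal P(k)$ forces $F_d=0$ for odd $d$, $F_2\propto\|x\|^2$, and $F_4=\beta\sum_jx_j^4+\beta'\|x\|^4$. The transform of $\sum_jx_j^4$ is $\sum_j(x_j^4+6x_j^2+3)$. Apply the first statement to $\Phi-\beta\sum_jx_j^4$. ∎

For an additive criterion and a rotation $R$ with first row $u$, define
$$
h_R(x)=\mathbb E[\Phi(G)-\Phi(GR)\mid G_1=x].
$$
This function is continuous, has polynomial growth, and has Gaussian mean zero. If $Z_1\sim\nu$ and the other factors are Gaussian, then $C(Z)-C(ZR)=\int h_R\,d\nu$. Since $G_1=(GR)\cdot u$, Equation (3) gives
$$
\langle h_R,H_d\rangle=d!\,\big(F_d(e_1)-F_d(u)\big). \tag{4}
$$

**Proof of Proposition 3.1.** Give the signed measures with finite moments the weak topology induced by continuous functions of polynomial growth. Let $\mathcal K$ be the closed convex hull of $\mathcal C$.

If $\gamma\notin\mathcal K$, the Hahn–Banach theorem gives such a function $h$ with $\int h\,d\gamma=0$ and $\int h\,d\nu\ge1$ on $\mathcal C$. It is not quadratic, because a quadratic has the same integral under every law in $\mathcal S$.

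Now suppose $\gamma\in\mathcal K$. The nonnegative quantity $C(Z)-C(ZR)$ is linear and continuous in the law of each factor. So the laws of $Z_k,\dots,Z_2$ can be replaced by $\gamma$, one at a time. This gives $\int h_R\,d\nu\ge0$ for all $\nu\in\mathcal C$ and all $R$. Because $\Phi$ is not radial, Lemma A.2 and (4) give $R$ and $d\ge4$ with $\langle h_R,H_d\rangle\ne0$. This $h_R$ is a diagnostic. ∎

**Proof of Proposition 3.2.** Take an even $f\in\mathcal B$ with $\langle H_4,f\rangle>0$. For small $\varepsilon>0$, the law $(1+\varepsilon f)\gamma$ is symmetric and leptokurtic. Give $Z_1$ this law, and let the other factors tend to $\gamma$ within the same family. Then $\langle h_R,f\rangle\ge0$.

A linear functional that is nonnegative on an open half-space is a nonnegative multiple of the functional defining it. By Lemma A.1, $\langle h_R,H_d\rangle=0$ for every even $d\ge6$ and every $R$. By (4) and Lemma A.2, $\Phi$ is of Varimax type. Equation (1) forces $\beta>0$. ∎

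## B Proofs for the main theorem

**Lemma B.1.** *Let $k\ge3$. If $M_{u,v}(f,f)=0$ for all orthonormal $u,v$ and all odd $f\in\mathcal B$, then $\Phi$ is of Varimax type.*

*Proof.* Suppose not. By Lemma A.2, some $F_d$ with even $d\ge6$ is not constant on the sphere. Because $k\ge3$, any two unit vectors are orthogonal to a common third one. So there are orthonormal $e,e'$ with $F_d(e)\ne F_d(e')$. Write
$$
F_d(e\cos\theta+e'\sin\theta)=\sum_{|\ell|\le d,\ \ell\text{ even}}c_\ell \exp(\mathrm i\ell\theta).
$$
This function does not have period $\pi/2$. Hence $c_\ell\neq0$ for some positive $\ell\equiv2\pmod4$.

Call a monomial $s^it^j$ *forbidden* if $i$ and $j$ are both odd and at least $3$. Polarization and Lemma A.1 give $M_{u,v}(H_i,H_j)+M_{u,v}(H_j,H_i)=0$ for such $i,j$. By (3), the polynomial $F_d(su+tv)+F_d(tu+sv)$ contains no forbidden monomial.

Let $(u,v)$ be the pair $(e,e')$ turned through an angle $\omega$. Then
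$$
F_d(su+tv)=\sum_m c_m\exp(\mathrm im\omega)\,Q_m(s,t),
$$
where $Q_m$ is the polynomial with $Q_m(r\cos\theta,r\sin\theta)=r^d\exp(\mathrm im\theta)$. Take the $\ell$th Fourier coefficient in $\omega$. It shows that
$$
Q_\ell(s,t)+Q_\ell(t,s)=2\mathrm i\,r^d\sin\ell\theta
$$
contains no forbidden monomial. The equality uses $\ell\equiv2\pmod 4$.

This polynomial is odd in $t$ and symmetric in $(s,t)$. Therefore
$$
r^d\sin\ell\theta=A\,st\,(s^{d-2}+t^{d-2})\quad\text{for some }A\ne0.
$$
The right side has no zero with $0<\theta<\pi/2$, so $\ell=2$. The left side is then $2st(s^2+t^2)^{d/2-1}$. In it, the forbidden monomial $s^{d-3}t^3$ has coefficient $d-2\ne0$. This is a contradiction. ∎

**Proof of Theorem 4.1.** By Lemma B.1, there are an odd $f\in\mathcal B$ and orthonormal $u,v$ with $M_{u,v}(f,f)\ne0$. Let the factors have the skewed Gaussian law $\nu=(1+\varepsilon f)\gamma$.

If $R$ has rows $r_1,\dots,r_k$, then $ZR$ has density $\prod_l(1+\varepsilon f(x\cdot r_l))$ relative to $\gamma_k$. Multiplying $ZR$ by a fair sign leaves $C$ unchanged and replaces this density by its even part. That even part is
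$$
1+\varepsilon^2\sum_{l<m}f(x\cdot r_l)f(x\cdot r_m)+O(\varepsilon^4),
$$
uniformly in $x$. By Assumption 1,
$$
C(ZR)=C(G)+\varepsilon^2\sum_{l<m}M_{r_l,r_m}(f,f)+o(\varepsilon^2). \tag{5}
$$
For $R=I$ the sum vanishes, because $\Phi$ is even in each coordinate.

Now choose $R$ with $r_1=u$ and $r_2=v$, and multiply its rows by signs $\tau_1,\dots,\tau_k$. The sum in (5) becomes $\sum_{l<m}\tau_l\tau_mM_{r_l,r_m}(f,f)$. As a function on $\{\pm1\}^k$, this has mean zero and a nonzero coefficient on $\tau_1\tau_2$. So it takes both signs.

Let $R_+$ and $R_-$ be the corresponding matrices, and fix $\varepsilon$ small. Then (5) gives both strict inequalities at $\nu$. The laws of $Z$ and $ZR_\pm$ have densities, so the inequalities persist in a neighborhood of $\nu$. ∎

**Proof of Corollary 4.1.** Suppose $\Phi$ is not of Varimax type. Take $\nu=(1+f)\gamma$ and $\mathcal N$ from Theorem 4.1. Statement (c) is contradicted at once.

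For (a), take $\nu_n\to\gamma$ in the tail condition. After symmetrizing, we may assume that each $\nu_n$ is symmetric. Put
$$
\nu_n'=(1+f-t_n\tanh)\,\nu_n,\qquad t_n=\frac{\int xf\,d\nu_n}{\int x\tanh x\,d\nu_n}\to0 .
$$
For large $n$, this is a probability law with mean zero, and its absolute value is distributed as under $\nu_n$. So it belongs to the tail condition. It converges to $\nu$, which contradicts (a).

For (b), the reflection of $\nu$ also satisfies the conclusion of Theorem 4.1, and the two laws average to $\gamma$. So we may assume $\int h\,d\nu\ge0$. By Lemma A.1, some $\mu\in\mathcal S$ has $\int h\,d\mu>0$. For small $t>0$, the law $(1-t)\nu+t\mu$ lies in $\mathcal N$ and contradicts (b).

Next, suppose (b) holds with $\beta\ne0$. Give the factors the law $(1+\varepsilon g)\gamma$, where $g\in\mathcal B$ and $\langle h,g\rangle>0$. For a unit vector $u$ we have $\mathbb E[G_j^4g(G\cdot u)]=u_j^4\langle H_4,g\rangle$. So Assumption 1 gives
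$$
C(Z)-C(ZR)=\varepsilon\beta\langle H_4,g\rangle\Big(k-\sum_{l,j}R_{lj}^4\Big)+o(\varepsilon).
$$
Thus $\beta\langle H_4,g\rangle\ge0$ whenever $\langle h,g\rangle>0$. By Lemma A.1, $h-aH_4$ is quadratic for some $a$ with $a\beta>0$. This quadratic has Gaussian mean zero, so $\mathbb Eh(Z_1)=a(\kappa-3)$ on $\mathcal S$.

The last assertion follows from (a) and (1). ∎

## C Proofs for Section 2

### C.1 Two lemmas

**Lemma C.1.** *Let $Y$ have mean zero, variance one, and an atom of mass $m$ at $a$. Then $a^2\le(1-m)/m$. If $m>1/2$, then*
$$
\mathbb EY^4\ge\frac1{m(1-m)}-3,
$$
*with equality exactly when $Y$ takes two values.*

*Proof.* Apply Cauchy–Schwarz on the event $\{Y\ne a\}$, first to $Y$ and then to $Y^2$. The first application gives $m^2a^2\le(1-m)(1-ma^2)$. This is Cantelli's bound $a^2\le(1-m)/m$, and equality holds exactly when $Y$ takes two values. The second gives
$$
\mathbb EY^4\ge ma^4+\frac{(1-ma^2)^2}{1-m}=1+\frac{m(1-a^2)^2}{1-m},
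$$
again with equality for two-valued $Y$. The right side is strictly decreasing for $a^2\in[0,1]$. Substitute $a^2=(1-m)/m<1$. ∎

The next lemma is the standard ICA stability calculation (Hyvärinen, 1999).

**Lemma C.2.** *Let $\sum_j\phi(x_j)$ be a smooth criterion, and put $h=x\phi'-\phi''$. Let $Z$ have independent entries with laws in $\mathcal S$. At $t=0$, the function $t\mapsto C(Ze^{tK})$ has first derivative zero and second derivative $-\sum_{l,j}K_{lj}^2\,\mathbb Eh(Z_j)$.*

*Proof.* Since $K_{jj}=0$, the variable $(ZK)_j$ is independent of $Z_j$. It has mean zero and variance $\sum_lK_{lj}^2=-(K^2)_{jj}$. The two derivatives are $\sum_j\mathbb E[\phi'(Z_j)(ZK)_j]$ and $\sum_j\mathbb E[\phi''(Z_j)(ZK)_j^2+\phi'(Z_j)(ZK^2)_j]$. Factoring the expectations gives the result. ∎

### C.2 Proof of Proposition 2.1

Write $b=c_*^2$ and $q=q_*$, so that $1-q=bq$. We have $0.68<b<0.69$, because
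$$
\mathbb P(G_1^2\le0.68)<0.591<1/1.68,\qquad \mathbb P(G_1^2\le0.69)>0.593>1/1.69 .
$$
Let $\chi(y)=e^{-y/2}/\sqrt{2\pi y}$ be the density of $G_1^2$. Let $U$ have density $\chi/q$ on $(0,b)$, and let $W$ have density $\chi/(bq)$ on $(b,\infty)$. Put $s(u)=(1+b-u)/b$. Since $q\,\mathbb EU+bq\,\mathbb EW=1=q(1+b)$, we have $\mathbb Es(U)=\mathbb EW$.

We will couple $U$ and $W$ so that
$$
\mathbb E(W\mid U=u)=s(u),\qquad \mathbb E(\sqrt W\mid U=u)\ge\sqrt u/b. \tag{6}
$$

To see that this suffices, condition on $U=u$. Let $Y=\sqrt u$ with probability $q$. Otherwise let $Y=\pm\sqrt W$, with an independent sign biased so that the mean of $\pm\sqrt W$ is $-\sqrt u/b$. The inequality in (6) makes this possible. The conditional law of $Y$ has mean zero, variance $qu+bq\,s(u)=1$, and an atom of mass $q$. Unconditionally, $Y^2$ has the law of $G_1^2$. So these conditional laws and their reflections mix to $\gamma$.

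*Step 1: $b^3<u<b$.* Set $W=u/b^2$ with probability $2/3$. Otherwise set $W=w(u)$, where $w(u)=3s(u)-2u/b^2$. Because $u/b^2<1/b<s(u)<w(u)$, both parts of (6) hold.

The two branches land in disjoint intervals. We check that neither places more mass than the law of $W$ allows. The first lands at $y\in(b,1/b)$. There, the ratio of its density to $\chi(y)/(bq)$ is
$$
\tfrac23b^2e^{(1-b^2)y/2}\le\tfrac23b^2e^{(1/b-b)/2}<0.48 .
$$
For the second branch, $|w'|=(3b+2)/b^2$, so the ratio is $b^3\chi(u)/\{(9b+6)\chi(w(u))\}$. Both $\chi$ and $w$ are decreasing, so the ratio is largest at $u=b^3$. There $w_0=w(b^3)=3/b+3-3b^2-2b<4.665$, and the ratio equals
$$
\frac{\sqrt{b^3w_0}\;e^{(w_0-b^3)/2}}{9b+6}<\frac{1.24\times8.82}{12.12}<0.91 .
$$

*Step 2: $0<u<b^3$.* The inequality in (6) is now automatic, since $W>b$. Let $\lambda$ be the part of the law of $W$ left unused by Step 1. Let $\mu$ be the law of $s(U)$ restricted to $\{U<b^3\}$, and let $J$ be the interval that carries it. Step 1 preserves conditional means, so $\lambda$ and $\mu$ have the same mass and the same first moment.

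At $y=s(u)$, the ratio of the density of $\mu$ to $\chi(y)/(bq)$ is
$$
b^2\,\frac{\chi(u)}{\chi(s(u))}\ge b^2\sqrt{s(u)/u}\ge1,
$$
because $s(u)>1/b$ and $u<b^3$. Hence $\lambda\le\mu$ on $J$.

Let $\lambda_-$ and $\lambda_+$ be the parts of $\lambda$ to the left and right of $J$. Both are nonzero. Given $y=s(u)$, set $W=y$ with probability $(d\lambda/d\mu)(y)$. Otherwise draw $W$ from the normalized $\lambda_-$ or the normalized $\lambda_+$, with the unique probabilities that give mean $y$.

The total masses sent left and right are determined by two independent linear equations, one for mass and one for the first moment. The masses of $\lambda_-$ and $\lambda_+$ satisfy the same equations. So this step uses exactly $\lambda$, and (6) holds.

Finally, the tail of each conditional law of $Y$ is bounded by a multiple of the Gaussian tail. So each lies in $\mathcal S_{q_*}$. ∎

### C.3 Proof of Theorem 2.1

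**Part 1.** If $q>q_V$, Lemma C.1 gives $\kappa>3$ on $\mathcal S_q$, and (1) applies. If $q\le q_V$, then $\mathcal S_q$ contains the two-valued law with atom $q_V$. That law has $\kappa=3$, so (1) is constant in $R$.

**Part 3, and necessity in Part 4.** Draw the laws of the $k$ factors independently from the mixture in Proposition 2.1. They lie in $\mathcal S_q$, and unconditionally $Z\sim\gamma_k$. So, for any fixed $R$, the difference $C(Z)-C(ZR)$ averages to zero over the draw. It cannot always be positive. Likewise, the second derivative along $e^{tK}$ averages to zero and cannot always be negative.

**Sufficiency in Part 4.** If $q>q_*$, then $c=\sqrt{(1-q)/q}<c_*$. Choose a smooth even $\zeta$ with values in $[0,1]$ that equals one on $[-c,c]$ and vanishes outside $[-c_*,c_*]$. Put $h=\zeta-\mathbb E\zeta(G_1)$. By Lemma C.1, every law in $\mathcal S_q$ has its large atom in $[-c,c]$. So $\mathbb Eh(Z_j)\ge q-q_*>0$.

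Solve the equation $x\phi'-\phi''=h$ of Stein (1972) by
$$
\phi'(x)=-e^{x^2/2}\int_0^xh(y)e^{-y^2/2}\,dy=e^{x^2/2}\int_x^\infty h(y)e^{-y^2/2}\,dy .
$$
Then $\phi$ is even, $|x\phi'(x)|\le1$, and $|\phi''|\le2$. Lemma C.2 gives stability.

**Part 2.** Let $\alpha^2=2-\sqrt3$. Let $B$ equal $-\alpha$ with probability $q_V$ and $1/\alpha$ otherwise. It is standardized and has kurtosis $3$. Put $E=\{\pm\alpha,\pm1/\alpha\}$. Fix an even, compactly supported $C^\infty$ function $\psi\le1$ that equals one exactly on $E$ and has $\psi''<0$ there.

For a unit vector $a\in\mathbb R^k$, define
$$
S=\sum_la_lZ_l,\qquad w_l=a_l^2(1-a_l^2),\qquad \Delta=\sum_la_l^2\,\mathbb E\psi(Z_l)-\mathbb E\psi(S).
$$
All constants below depend only on $\psi$.

*Step 1: if each $Z_l$ is distributed as $B$ or $-B$, then $\Delta\ge c_1\sum_lw_l$ with $c_1>0$.* Absorb the signs into $a$ and sort the $|a_l|$ in decreasing order. Since $\psi$ is even, we may take $a_1>0$. Put $\tau=1-a_1^2$. Then $\sum_lw_l\le\min(1,2\tau)$ and $\Delta=\mathbb E[1-\psi(S)]$.

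We have $\mathbb E(S-Z_1)^2\ge\tau$ and $\mathbb E(S-Z_1)^4=O(\tau^2)$. Taylor expansion of $\psi$ at $Z_1\in E$ gives $\Delta\ge c\tau-O(\tau^{3/2})$ with $c>0$. This proves the claim for $\tau\le\tau_0$, where $\tau_0>0$ is a constant.

It remains to bound $\Delta$ away from zero when $\tau\ge\tau_0$. Suppose $\Delta\to0$ along a sequence of vectors $a$, with $k$ allowed to vary. Pass to a subsequence along which each coordinate converges. By the Lindeberg theorem, $S$ converges in distribution to $\sum_la_lB_l+\sigma G_1$, where the $B_l$ are independent copies of $B$, $\sum_la_l^2+\sigma^2=1$, and $a_1^2\le1-\tau_0$.

This limit is supported on $E$. So $\sigma=0$, and at least two of the $a_l$ are nonzero. The nonzero $|a_l|$ are distinct, because $E$ contains no three-term arithmetic progression. Three of them would produce more than four values, so there are exactly two. The four values are then symmetric about $(a_1+a_2)(1/\alpha-\alpha)/2\neq0$. But $E$ is symmetric about zero, which is a contradiction.

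*Step 2: general factors.* Let $\delta_l\le2$ be the $2$-Wasserstein distance from $Z_l$ to the nearer of $B$ and $-B$. As a function of the law of $Z_l$, the quantity $\Delta$ is a constant plus $\mathbb Eg(Z_l)$, where
$$
g(z)=a_l^2\psi(z)-\mathbb E\psi(a_lz+T)
$$
and $T$ has mean zero and variance $1-a_l^2$.

Since $\psi''$ is even and $z\psi'''(z)$ is bounded, $\psi''(z)-\psi''(a_lz)=O(1-a_l^2)$ uniformly in $z$. Taylor's theorem gives the same bound for $\psi''(a_lz)-\mathbb E\psi''(a_lz+T)$. So $\|g''\|_\infty=O(w_l)$.

For standardized $Y$ and $Y'$, subtracting the linear part of $g$ gives
$$
|\mathbb Eg(Y)-\mathbb Eg(Y')|\le2\|g''\|_\infty\|Y-Y'\|_{L^2}.
$$
Replace the factors by $\pm B$ one at a time and apply Step 1. For a constant $C_1>0$, this yields
$$
\Delta\ge\sum_lw_l(c_1-C_1\delta_l). \tag{7}
$$

*Step 3: nearly extremal laws.* There are $\eta>0$ and $q_1\in(1/2,q_V)$ such that every law in $\mathcal S_{q_1}$ with $\kappa\le3+\eta$ has $\delta\le c_1/(2C_1)$. Otherwise, take counterexamples with $\eta\to0$ and $q_1\to q_V$. Their fourth moments and the locations of their large atoms are bounded. So a subsequence converges in Wasserstein distance to a standardized law with $\kappa\le3$ and an atom of mass at least $q_V$. By Lemma C.1, this is the law of $B$ or $-B$, which is a contradiction.

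*Step 4: the criterion.* Put $\phi(x)=x^4+\varepsilon\psi(x)$ with $\varepsilon=\eta/(4C_1)$. By Lemma C.1, choose $q_0\in(q_1,q_V)$ so that $\kappa-3>-\varepsilon c_1/2$ on $\mathcal S_{q_0}$. Sum (7) over the columns of $R$ and use (1) to obtain
$$
C(Z)-C(ZR)\ge\sum_{l,j}R_{lj}^2(1-R_{lj}^2)\,\big[\kappa_l-3+\varepsilon(c_1-C_1\delta_l)\big].
$$
If $\kappa_l>3+\eta$, the bracket exceeds $\eta/2$. Otherwise it is positive by Step 3 and the choice of $q_0$. So the sum is positive unless $R\in\mathcal P(k)$. ∎

## D Proofs for Sections 1 and 5

**Proof of Proposition 1.1.** It suffices to argue along subsequences on which (2) holds almost surely. By the law of large numbers, the empirical law of the $X^{(i)}O_n$ converges to the law of $Z$. If $R_n\to R$, the empirical law of the $X^{(i)}O_nR_n$ converges to that of $ZR$. By compactness, the empirical criterion converges uniformly to the continuous function $R\mapsto C(ZR)$.

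Hence every limit point of $O_n^T\widehat R$ is a population maximizer. These maximizers form a compact set disjoint from $\mathcal P(k)$. The average in the proposition equals $\|O_n^T\widehat R-P\|_F^2+o(1)$, which gives the claim. ∎

**Proof of Corollary 5.1.** Some even $d\ge6$ has $\langle\phi,H_d\rangle\neq0$. Then $F_d$ is a nonzero multiple of $\sum_jx_j^d$. By Lemma A.2, the criterion is not of Varimax type. The first claim follows from Corollary 4.1(a).

In the smooth case, let $h=x\phi'-\phi''$. Integration by parts gives $\langle h,H_m\rangle=m\langle\phi,H_m\rangle$ for all $m$, so $h$ is a diagnostic. By Corollary 4.1(b), the truth fails to be a maximizer for some law with $\mathbb Eh(Z_1)>0$. By Lemma C.2, the criterion is stable for that law. ∎

**Proof of Proposition 5.1.** The factor $Z_j$ equals $-\alpha_j$ or $1/\alpha_j$, where $\alpha_j=\sqrt{p_j/(1-p_j)}$. Let $Y=Z/\|Z\|$. Up to sign, the derivative of $C_{\rm K}$ along a rotation of the first two coordinates is
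$$
4\operatorname{Cov}(Y_1^2-Y_2^2,\;Y_1Y_2).
$$
This is real analytic in $p\in(0,1)^k$. So it suffices to show that it is not identically zero.

Take $p_3=\dots=p_k=1/2$ and $p_2\ne1/2$, and let $\alpha_1\to0$. Put $T=Z_2^2+k-2\ge1$. Outside an event of probability $O(\alpha_1^2)$, we have $Z_1=-\alpha_1$, and then
$$
Y_1^2-Y_2^2=-Z_2^2/T+O(\alpha_1^2),\qquad Y_1Y_2=-\alpha_1Z_2/T+O(\alpha_1^3).
$$
Since $Y$ is bounded, the covariance equals $\alpha_1\operatorname{Cov}(Z_2^2/T,\,Z_2/T)+O(\alpha_1^2)$. Both $Z_2^2/T$ and $Z_2/T$ are nonconstant functions of the two-valued variable $Z_2$. Their covariance is therefore nonzero. ∎
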